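\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,xspace,enumitem}
\usepackage[hidelinks]{hyperref}
\setlist[itemize]{label=--}
\setlist[enumerate]{label=(\arabic*)}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\congest}{\ensuremath{\mathsf{CONGEST}}\xspace}
\newcommand{\upd}{\dot{E}}
\newcommand{\Ftwo}{\mathbb{F}_2}
\newcommand{\sd}{\mathbin{\triangle}}

\title{\bfseries Input-Dynamic Minimum Spanning Trees\\ via a Row Basis and a Column Basis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that a fixed network with $n$ nodes and diameter $D$ has computed its minimum-weight spanning tree, and then $\alpha$ edge weights change at once. How much machinery does it take to repair the tree? Foerster, Korhonen, Paz, Rybicki and Schmid proved that, in the batch dynamic \congest model with $O(\log n)$-bit weights, the repair can be done deterministically in $O(\alpha+D)$ rounds while each node keeps $O(\log n)$ bits between batches. We give a short, self-contained proof of their theorem. It rests on two observations:
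\begin{itemize}[nosep]
\item the edges to exchange are a greedy row basis and a greedy column basis taken from one binary matrix, whether the weights go up or down, and
\item if the tour of the tree numbers all half-edges of the network, then one recurrence turns the old numbering into the new one.
\end{itemize}
We also give a short proof of their $O(\sqrt{\alpha})$-round bound for clique enumeration in the same model, with $O(m\log n)$ bits per node on a network with $m$ edges.
\end{abstract}

\section{Introduction}

The cables of a wired network are replaced far less often than its link weights are adjusted. Structures that depend on the weights, such as a minimum-weight spanning tree, therefore have to be repaired again and again on the same topology. One would like the cost of a repair to depend on the size of the adjustment, and the nodes to remember little in the meantime.

\subsection{Input-dynamic algorithms}

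Foerster, Korhonen, Paz, Rybicki and Schmid~\cite{FKPRS} formalised this setting as the \emph{batch dynamic} \congest model. The communication graph is static and has $n$ nodes, $m$ edges and diameter $D$. Messages have $O(\log n)$ bits. A batch changes $\alpha$ edge labels, and the nodes update their solution with the help of an auxiliary state left over from the previous batch.

\subsection{Motivation: repairing a tree in small space}

The central algorithmic theorem of~\cite{FKPRS} maintains a minimum-weight spanning tree in $O(\alpha+D)$ rounds per batch with $O(\log n)$ bits of state per node. With so little state, no node knows the tree. The nodes must work out from short labels which edges leave and enter, and must then produce the labels of the new tree. The original proof builds a distributed Euler tour forest for this purpose and runs separate algorithms for weight increments and decrements on top of it. We show that both the forest operations and the case distinction can be dropped.

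\section{Contributions}

Our contribution is in the proofs; the asymptotic bounds are those of~\cite{FKPRS}. We do not revisit the lower bounds or the congested clique results of that paper.

\subsection{Main result: minimum-weight spanning trees}

We prove that, on any connected network with $O(\log n)$-bit weights, a rooted minimum-weight spanning tree can be maintained deterministically in $O(\alpha+D)$ rounds per batch, with $O(\log n)$ bits per node between batches. A batch may have any size and may mix increments with decrements, and the nodes are not told $\alpha$. The only result on minimum spanning trees that we assume is the textbook cut property. Table~\ref{tab:compare} compares our argument with that of~\cite{FKPRS}, the only earlier proof of this theorem that we know of. (Section~\ref{sec:mst}.)

\begin{table}[ht]
\centering\small
\caption{The ingredients of the two proofs.}\label{tab:compare}
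\smallskip
\begin{tabular}{@{}lll@{}}
\toprule
Task & Foerster et al.~\cite{FKPRS} & This paper\\
\midrule
finding the exchange & increments and decrements separately & one lemma (Lemma~\ref{lem:exchange})\\
testing independence & two simulations of forest operations & interval tests (Lemma~\ref{lem:read}), rank\\
relabelling & sequence of \textsf{root}, \textsf{cut}, \textsf{join} operations & one recurrence (Lemma~\ref{lem:renumber})\\
computing a basis & theorem cited from~\cite{Peleg} & proof included (Lemma~\ref{lem:greedy})\\
\bottomrule
\end{tabular}
\end{table}

\subsection{A supplement: clique enumeration}

The $O(\sqrt{\alpha})$-round clique enumeration algorithm of~\cite{FKPRS} orients the changed edges by repeated peeling, with doubling guesses for $\alpha$. We observe that one comparison of degrees per edge suffices. The state is still $O(m\log n)$ bits per node. (Section~\ref{sec:clique}.)

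\subsection{Technical overview}

\paragraph{Finding the exchange.}
Take the binary matrix with a row for each edge $e$ of the old tree and a column for each edge $f$ of the network, recording whether $e$ lies on the tree path between the ends of $f$. Keep only the $\alpha$ columns of the changed edges, and pick a row basis $R$ greedily, heaviest first. Then keep only the rows in $R$, and pick a basis $A$ among all columns greedily, lightest first. Removing $R$ and adding $A$ gives the new tree.

\paragraph{Relabelling.}
We walk around the tree and number every half-edge of the network that we pass, including those outside the tree. Each matrix entry can be read from four such numbers. Moreover, the set being numbered is the same for every tree, and inserting or deleting a tree edge just exchanges the successors of its two half-edges. So the new tour follows the old one, except that it jumps to the other end of each exchanged edge.

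\section{Related work}

\subsection{Distributed repair of spanning trees}

Peleg~\cite{Peleg} first repaired a minimum spanning tree in $O(\alpha+D)$ rounds; as noted in~\cite{FKPRS}, his algorithm stores the whole tree at every node. His \emph{elimination upcast} extends the pipelined Kruskal algorithm of Garay, Kutten and Peleg~\cite{GKP} to matroids, and our Lemma~\ref{lem:greedy} is a special case of it. The plan of saving space by running two basis computations on edges tagged with tour numbers is due to Foerster et al.~\cite{FKPRS}, and we keep it. We change the tour and the two bases.

\subsection{Batch updates in other models}

The idea that all but $O(\alpha)$ tree edges can be set aside before the new weights are examined goes back at least to the contraction step in Eppstein's offline algorithm~\cite{Eppstein}. For batches of insertions, Gilbert and Li~\cite{GL} in the $k$-machine model and Anderson, Blelloch and Tangwongsan~\cite{ABT} in the PRAM model find the endangered edges by compressing the tree to $O(\alpha)$ paths and taking the heaviest edge of each. Our row basis plays this role without constructing the paths. Gilbert and Li also use Euler tour numbers and interval tests. Like~\cite{FKPRS}, they treat insertions and deletions separately and relabel by simulating splits and merges.

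\subsection{Tours and cut matrices}

Euler tours are a standard tool for dynamic trees~\cite{HK}. The tour through all half-edges is the one used by Bernardi~\cite{Bernardi} in his study of the Tutte polynomial, and Lemma~\ref{lem:cycle} appears there; see Cori and Hetyei~\cite{CH} for a treatment by products of permutations. Our matrix is the classical fundamental cut matrix, and Lemma~\ref{lem:cuts} is the standard description of the cut space.

\section{Batch dynamic \textsf{CONGEST} model}

We use the model of~\cite{FKPRS}.

\subsection{Communication and computation}

The network is a connected simple graph $G=(V,E)$ with $n\ge2$ nodes, which have distinct $O(\log n)$-bit identifiers. The nodes start together and proceed in synchronous rounds. In a round, each node may send one $O(\log n)$-bit message to each neighbour. Local computation is free.

\subsection{Batch dynamic algorithms}

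An input assigns an $O(\log n)$-bit label to each edge. For every input, an algorithm specifies a computable set of valid \emph{auxiliary states}. Each node holds one part of the state and reads its output from that part. When the input changes, each node receives its part of a valid state for the old input, together with the old and new labels of its incident edges. The nodes must halt in a valid state for the new input.

The \emph{time} is the number of rounds until all nodes halt. The \emph{space} is the largest number of bits in a node's part of the state; working memory during an update is not counted. We write $\upd$ for the set of changed edges and $\alpha=|\upd|$.

\subsection{Notation}

A spanning tree is identified with its edge set, and $\sd$ denotes symmetric difference. A \emph{cut} is the set of edges whose ends get different colours in some 2-colouring of $V$. All linear algebra is over $\Ftwo$, and permutations are composed from right to left.

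\section{Minimum-weight spanning trees}\label{sec:mst}

In this section the labels are weights in $\{0,1,\dots,n^c\}\cup\{\infty\}$ for a constant $c$, and every node other than the root outputs its parent in a minimum-weight spanning tree. Ties between edges are broken by the identifiers of their ends. The minimum-weight spanning tree is then unique and has the \emph{cut property}: it contains the lightest edge of every non-empty cut.

Let $T_1$ and $T_2$ be the trees for the old weights $w_1$ and the new weights $w_2$. Note that two unchanged edges compare in the same way under $w_1$ and $w_2$.

\subsection{Tours of half-edges}

Each edge $\{u,v\}$ of $G$ has two \emph{half-edges}: $(u,v)$, which sits at $u$, and $(v,u)$, which sits at $v$. Order the half-edges at each node cyclically by the identifier of the neighbour, and let $\rho$ map each half-edge to the next one at the same node. For $X\subseteq E$, let $\iota_X$ swap the two halves of every edge in $X$ and fix all other half-edges. Define
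\[
  \pi_X=\rho\,\iota_X .
\]
In words, $\pi_X$ crosses the current edge if it belongs to $X$, and then turns to the next half-edge.

\begin{lemma}\label{lem:cycle}
If $T$ is a spanning tree, then $\pi_T$ is a single cycle through all $2m$ half-edges.
\end{lemma}

\begin{proof}
Start from $X=\emptyset$ and add the edges of $T$ one by one. Throughout, each cycle of $\pi_X$ consists of the half-edges sitting in one component of $(V,X)$. Indeed, this holds for $\pi_\emptyset=\rho$, and adding an edge between two components multiplies $\pi_X$ by a transposition of elements of their two cycles, which merges these cycles.
\end{proof}

Let $h_0$ be the lexicographically first half-edge, and root every spanning tree at the node $r$ where $h_0$ sits. The \emph{tour numbering} of $T$ gives $\pi_T^{\,i}(h_0)$ the number $i$, for $0\le i<2m$. Denoting it by $\tau_T$, we have
\begin{equation}\label{eq:step}
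  \tau_T(\pi_T(h))\equiv\tau_T(h)+1 \pmod{2m}.
\end{equation}
Thus every edge of $G$ has two numbers, one at each end.

\begin{lemma}\label{lem:read}
Let $e\in T$ have the numbers $a<b$ under $\tau_T$. Then $a$ sits at the parent end of $e$ and $b$ at the child end. Moreover, $e$ lies on the path in $T$ between the ends of an edge $f\in E$ if and only if exactly one of the two numbers of $f$ lies in $(a,b]$.
\end{lemma}

\begin{proof}
The tour starts at $r$, moves between nodes only along edges of $T$, and crosses $e$ exactly when it leaves the half-edges numbered $a$ and $b$. So the half-edge numbered $i$ sits at a node separated from $r$ in $T\setminus\{e\}$ if and only if $a<i\le b$. Both claims follow.
\end{proof}

The next lemma is the entire relabelling procedure. To apply it, a node needs only $m$ and the old numbers of the exchanged edges.

\begin{lemma}\label{lem:renumber}
Let $T$ and $T'$ be spanning trees. Let $s$ be the permutation of $\{0,\dots,2m-1\}$ that swaps the two $\tau_T$-numbers of each edge in $T\sd T'$ and fixes the rest. Set
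\[
  y_0=0,\qquad y_{j+1}=\bigl(s(y_j)+1\bigr)\bmod 2m .
\]
Then, for $0\le j<2m$, the half-edge numbered $y_j$ by $\tau_T$ is numbered $j$ by $\tau_{T'}$.
\end{lemma}

\begin{proof}
We have $\pi_{T'}=\rho\,\iota_T\,\iota_{T\sd T'}=\pi_T\,\iota_{T\sd T'}$. By~\eqref{eq:step}, this gives $\tau_T(\pi_{T'}(h))\equiv s(\tau_T(h))+1$ for every $h$. Hence $\tau_T(\pi_{T'}^{\,j}(h_0))=y_j$ by induction on $j$.
\end{proof}

\paragraph{Storing the tour.}
When the minimum-weight spanning tree is $T$, the auxiliary state of a node consists of
\begin{itemize}[noitemsep]
\item its parent in $T$ and the two $\tau_T$-numbers of the edge to its parent, unless it is the root, and
\item data that never change: $m$, the height $L\le D$ of a fixed BFS tree $\mathcal B$ of $G$, and the node's parent and depth in $\mathcal B$.
\end{itemize}
This state takes $O(\log n)$ bits, contains the output, and is computable from $G$ and the weights.

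\begin{lemma}\label{lem:decode}
Starting from this state, in two rounds every node can learn its neighbours in $T$ and in $\mathcal B$, and both numbers of each of its incident edges in $G$.
\end{lemma}

\begin{proof}
First, all nodes send their identifiers and states to their neighbours. A node $v$ now knows its neighbours in both trees, and both numbers of its incident edges in $T$, of which there is at least one. Since $\rho=\pi_T\,\iota_T$, equation~\eqref{eq:step} gives $\tau_T(\rho(h))\equiv\tau_T(\iota_T(h))+1$. Here $\iota_T(h)$ is either $h$ itself or a half of an incident tree edge. So $v$ can number all its half-edges in cyclic order, starting from a tree edge. In the second round, it sends each number across the corresponding edge.
\end{proof}

\subsection{Greedy basis algorithm}

Let $X$ be a finite, totally ordered set of items, each with an associated vector. Scan the items in order, and keep an item if its vector is not spanned by those of the earlier items (equivalently, of the earlier kept items). The kept items form the \emph{greedy basis} $B(X)$. Its size is the rank of the vectors.

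\begin{lemma}\label{lem:greedy}
Suppose each item of $X$ has $O(\log n)$ bits and is held by at least one node. Suppose every node can compare any items it sees and compute their vectors, and all nodes know a common bound $k\ge|B(X)|$. Then, using $\mathcal B$, all nodes can learn $B(X)$ in $2(L+k)$ rounds.
\end{lemma}

\begin{proof}
For $Y\subseteq X$, let $B_i(Y)$ consist of the first $i$ items of $B(Y)$, or all of them if there are fewer. An item $x\in Y$ lies in $B_i(Y)$ if and only if the earlier items of $Y$ span a space that has dimension less than $i$ and does not contain the vector of $x$. This condition remains true when other items are deleted from $Y$.

Let $X_v$ be the set of items held in the subtree of $\mathcal B$ rooted at $v$. Let $Z$ consist of the items held by $v$ and the items of $B_i(X_u)$ for all children $u$ of $v$. By the previous paragraph, $B_i(X_v)\subseteq Z\subseteq X_v$. A scan that stops after keeping $i$ items is unaffected by deleting items it does not keep, so $B_i(X_v)=B_i(Z)$.

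Hence a non-root node $v$ at depth $d$ can send the $i$th item of $B(X_v)$, if there is one, to its parent in round $L-d+i$: on this schedule, its children have sent their first $i$ items by the round before. After $L+k$ rounds the root knows $B_k(X)=B(X)$. It streams these items down $\mathcal B$ in another $L+k$ rounds.
\end{proof}

Only items are sent, never vectors. If distinct items are given linearly independent vectors, the lemma simply broadcasts up to $k$ items.

\subsection{Cuts and edge exchanges}

For $e\in T_1$ and $f\in E$, let $M(e,f)=1$ if $e$ lies on the path in $T_1$ between the ends of $f$, and let $M(e,f)=0$ otherwise. For $C\subseteq T_1$, define
\[
  K(C)=\Bigl\{f\in E:\ \sum_{e\in C}M(e,f)=1 \text{ in } \Ftwo\Bigr\}.
\]

\begin{lemma}\label{lem:cuts}
The set $K(C)$ is the unique cut whose intersection with $T_1$ is $C$.
\end{lemma}

\begin{proof}
Up to swapping the colours, there is exactly one 2-colouring of $V$ in which the edges of $T_1$ with differently coloured ends are those of $C$. In this colouring, the ends of $f$ differ if and only if the tree path between them has an odd number of edges in $C$.
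\end{proof}

We now define the two greedy bases:
\begin{itemize}
\item $R$ is the greedy basis of $T_1$, scanned from heaviest to lightest under $w_1$, where the vector of $e$ is the \emph{row} $(M(e,f))_{f\in\upd}$.
\item $A$ is the greedy basis of $E$, scanned from lightest to heaviest under $w_2$, where the vector of $f$ is the \emph{column} $(M(e,f))_{e\in R}$.
\end{itemize}
The rows have length $\alpha$ and the columns have length $|R|$, so $|A|\le|R|\le\alpha$.

\begin{lemma}\label{lem:exchange}
We have $T_1\sd T_2=R\sd A$.
\end{lemma}

\begin{proof}
Let $F=T_1\setminus R$. We first show that $F\subseteq T_2$. If $e\in F$, then the row of $e$ is a sum, possibly empty, of rows of $w_1$-heavier tree edges. So $e$ is the $w_1$-lightest edge of a set $C\subseteq T_1$ whose rows sum to zero, which means that the cut $K(C)$ contains no changed edge. The lightest edge of this cut is therefore the same under $w_1$ and $w_2$, and by the cut property it lies in both $T_1$ and $T_2$. As $K(C)\cap T_1=C$, that edge is $e$. Thus $e\in T_2$.

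Next we show that $T_2\setminus F\subseteq A$. Let $f\in T_2\setminus F$, and let $K$ be the cut between the two components of $T_2\setminus\{f\}$. Since $K\cap T_2=\{f\}$, the cut $K$ avoids $F$, and its $w_2$-lightest edge is $f$ by the cut property. By Lemma~\ref{lem:cuts}, $K=K(C)$ for $C=K\cap T_1\subseteq R$. So the coordinates indexed by $C$ sum to $1$ in the column of $f$, and to $0$ in the column of every $w_2$-lighter edge. The column of $f$ is therefore not spanned by the earlier columns, and $f\in A$.

Finally, $|A|\le|R|=n-1-|F|=|T_2\setminus F|$, so $A=T_2\setminus F$. Hence $T_1$ is the disjoint union of $F$ and $R$, and $T_2$ is the disjoint union of $F$ and $A$.
\end{proof}

\subsection{Maintaining the tree}

\paragraph{Messages.}
The \emph{record} of an edge consists of the identifiers of its ends in increasing order, its two $\tau_{T_1}$-numbers, and its old and new weights. A record has $O(\log n)$ bits. By Lemma~\ref{lem:read}, the records of $e\in T_1$ and $f\in E$ determine $M(e,f)$.

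\paragraph{Algorithm for handling a batch.}
\begin{enumerate}
\item Each node obtains the records of its incident edges, and learns which of these edges are in $T_1$. The nodes count the changed edges up the tree $\mathcal B$, each edge being counted at its end with the smaller identifier, and send the total $\alpha$ back down.
\item All nodes learn the records of $\upd$.
\item All nodes learn the records of $R$.
\item All nodes learn the records of $A$.
\item Each node determines its incident edges in $T_2=T_1\sd R\sd A$, their new numbers, and its new parent. It stores its new state and halts.
\end{enumerate}

\begin{theorem}\label{thm:mst}
In the batch dynamic \congest model with weights in $\{0,\dots,n^c\}\cup\{\infty\}$, a rooted minimum-weight spanning tree can be maintained deterministically in $O(\alpha+D)$ rounds per batch of $\alpha$ weight changes, with $O(\log n)$ bits of auxiliary state per node.
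\end{theorem}

\begin{proof}
Step~(1) takes $2+2L$ rounds by Lemma~\ref{lem:decode}. Steps (2)--(4) each apply Lemma~\ref{lem:greedy} with $k=\alpha$, using records as items. Step~(2) is a broadcast. After it, every node can compute the row of any tree edge from its record, as Step~(3) requires. After Step~(3), every node can compute the column of any edge from its record, as Step~(4) requires. All nodes know how long each step lasts, so they start the next one together.

Step~(5) needs no communication. By Lemma~\ref{lem:exchange}, every node knows the records of $T_1\sd T_2$. It converts both numbers of each incident edge from $\tau_{T_1}$ to $\tau_{T_2}$ by Lemma~\ref{lem:renumber}, and finds its parent by Lemma~\ref{lem:read} applied to $T_2$. The result is the valid state for $w_2$. The total number of rounds is
\[
  2+2L+6(L+\alpha)\le 6\alpha+8D+2. \qedhere
\]
\end{proof}

\section{Clique enumeration}\label{sec:clique}

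In this section the labels are bits that mark a subgraph of $G$, and each node must list the $k$-cliques of the marked subgraph that contain it. As in~\cite{FKPRS}, the state of a node $v$ is the labelled subgraph of $G$ induced by $v$ and its neighbours. This takes $O(m\log n)$ bits and determines the output for every $k$.

We also follow~\cite{FKPRS} in letting just one end of each changed edge announce it. To choose that end, we use the ordering by degree that is standard in sequential triangle listing, as in Chiba and Nishizeki~\cite{CN}. Let $\delta(v)$ be the number of changed edges at $v$.
\begin{enumerate}
\item Neighbours exchange their identifiers and values of $\delta$. Each changed edge is assigned to the end with smaller $\delta$, with ties broken by identifier.
\item Each node sends the edges assigned to it, with their new labels, to all its neighbours, one edge per round, followed by an end marker.
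\item Once a node has sent its marker and received one from every neighbour, it updates its state and halts.
\end{enumerate}

\begin{theorem}
In the batch dynamic \congest model, clique enumeration can be solved deterministically in $\sqrt{2\alpha}+O(1)$ rounds per batch, with $O(m\log n)$ bits of auxiliary state per node.
\end{theorem}

\begin{proof}
A changed edge stored by $v$ is assigned to $v$ or to a neighbour of $v$, so $v$ learns its new label. If $d$ edges are assigned to $v$, then each of their $d$ other ends $u$ satisfies $\delta(u)\ge\delta(v)\ge d$. The values of $\delta$ sum to $2\alpha$, so $d^2\le2\alpha$. This bounds the length of Step~(2).
\end{proof}

\end{document}
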